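\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Submodular Matroid Secretary Problem\\ with Shortlists of Size $k$ and $2k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textit{submodular matroid secretary problem with shortlists}, the items of a matroid of rank $k$ are presented in random order, and each must be shortlisted or rejected on the spot. At the end, an independent subset of the shortlist is chosen so as to maximize a monotone submodular function. Shadravan obtained the competitive ratio $\frac12(1-1/e^2)-\epsilon\approx0.432$ for large $k$, with a shortlist of size $2^{\mathrm{poly}(1/\epsilon)}k$, later reduced to $\tilde O(k/\epsilon)$.

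We show that a better ratio is possible with a shortlist that is no longer than a basis. Up to an additive $O(\sqrt{\log k/k})$, our algorithm has ratio $1-e^{-(1-1/e)}>0.468$ with at most $k$ shortlisted items, $0.502$ with at most $1.2k$, and $0.558$ with at most $2k$. It runs in expected polynomial time.

The algorithm stores no items outside its shortlist, so it also works in one pass over a random order stream. In that model, Buchbinder, Feldman, Liu and Sarkar recently obtained $0.507$ in polynomial time and $0.555$ by exhaustive search, storing $O_\epsilon(k\log^2k)$ items. Our ratio exceeds both, with about $2k$ stored items.
\end{abstract}

\section{Introduction}

Tasks such as summarizing a data set or assembling a team are often modelled as maximizing a monotone submodular function over a matroid of rank $k$. Offline, the ratio $1-1/e$ is achievable in polynomial time~\cite{CCPV}. The problem is harder when the items are seen only once and few of them can be kept. For adversarial arrival order, Feldman et al.~\cite{FLNSZ} obtain $0.3178$.

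For random order, Shadravan~\cite{Sha} obtained $\frac12(1-1/e^2)\approx 0.432$, and Nematollahi, Vladu and Zhao~\cite{NVZ} obtained $1/2$ in time exponential in $k$. Buchbinder, Feldman, Liu and Sarkar~\cite{BFLS} reach $0.468$ with $O(k/\epsilon)$ stored items. With $O(k\epsilon^{-2}\log^2(k/\epsilon))$ stored items they reach $0.507$ in polynomial time and $0.555$ in time exponential in $k$. All these ratios hold up to an additive $\epsilon$.

\paragraph{The shortlist model.}
Agrawal, Shadravan and Stein~\cite{ASS} proposed letting a secretary algorithm collect a shortlist and postpone its final choice until the input ends. A streaming algorithm can free memory by dropping an item, but a place on a shortlist is spent for good. For a cardinality constraint they obtain $1-1/e-\epsilon-O(1/k)$ with a shortlist of size $O_\epsilon(k)$.

\paragraph{The submodular matroid secretary problem with shortlists.}
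The main theorem of~\cite{Sha} carries this model over to matroids. It gives the ratio $\frac12(1-1/e^2-\epsilon-O(1/k))$ with a shortlist of size $2^{\mathrm{poly}(1/\epsilon)}k$, and the size was reduced to $\tilde O(k/\epsilon)$ in~\cite{Sha2}. In all of the random order results above, the number of items kept per unit of rank grows without bound as $\epsilon\to0$. We ask what can be done when this number is one or two.

\subsection{Problem definition}
Let $\mathcal M=(\U,\I)$ be a matroid of rank $k$ on $n$ items, and let $f:2^\U\to\mathbb R_{\ge0}$ be monotone and submodular. The algorithm knows $n$ and $k$. It sees the items in uniformly random order, and it has value and independence oracles for sets of items that have arrived. An item can join the shortlist $A$ only at its arrival, and it never leaves $A$. Put
\[
\ALG=\Ex\Big[\max_{S\subseteq A,\,S\in\I}f(S)\Big],\qquad \OPT=f(S^*)=\max_{S\in\I}f(S).
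\]
The algorithm has competitive ratio $\rho$ with a shortlist of size $\eta$ if, on every instance, $\ALG\ge\rho\,\OPT$ and every execution has $|A|\le\eta$. Our algorithm also outputs an independent set $A^*\subseteq A$, and our guarantees hold for $\Ex[f(A^*)]$.

Subtracting a constant, we assume $f(\emptyset)=0$. Loops of the matroid are discarded on arrival and play no further role, so $f(\{e\})\le\OPT$ for every item we consider. Oracle calls and operations on real numbers have unit cost.

\subsection{Our Results}

\begin{theorem}\label{thm:main}
Let $(c,\rho)$ be one of the following pairs:
\begin{enumerate}
\item[(a)] any $c\in(0,1]$, with $\rho=1-\exp(e^{-c}-1)$;
\item[(b)] $c=1.2$, with $\rho=0.502$;
\item[(c)] $c=2$, with $\rho=0.558$.
\end{enumerate}
For every $k\ge2$, the submodular matroid secretary problem with shortlists has an online algorithm with competitive ratio $\rho-O(\sqrt{\log k/k})$ and a shortlist of size $ck$. For every $k\ge1$ and $\epsilon\in(0,\frac12]$, it has one with ratio $\rho-O(\epsilon)$ and a shortlist of size $ck+\frac5\epsilon\ln\frac1\epsilon$. The hidden constants are absolute, and the expected running time is polynomial in $n$ and $1/\epsilon$.
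\end{theorem}

For $c=1$ the ratio is $1-e^{-(1-1/e)}>0.468$. For large $k$, a shortlist of size $0.84k$ already beats the ratio of~\cite{Sha,Sha2}. Table~\ref{tab:compare} places the theorem among earlier results.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\hline
Source & Model & Ratio & Items kept & Time\\ \hline
\cite{ABHKM} & no shortlist & $1/e$ & $k$ & polynomial\\
\cite{Sha} & shortlist & $0.432$ & $2^{\mathrm{poly}(1/\epsilon)}k$ & polynomial\\
\cite{Sha2} & shortlist & $0.432$ & $\tilde O(k/\epsilon)$ & polynomial\\
\cite{BFLS} & streaming & $0.468$ & $O(k/\epsilon)$ & polynomial\\
\cite{BFLS} & streaming & $0.507$ & $O(k\epsilon^{-2}\log^2(k/\epsilon))$ & polynomial\\
\cite{BFLS} & streaming & $0.555$ & $O(k\epsilon^{-2}\log^2(k/\epsilon))$ & exponential in $k$\\ \hline
Theorem~\ref{thm:main}(a) & shortlist & $0.468$ & $k$ & polynomial\\
Theorem~\ref{thm:main}(b) & shortlist & $0.502$ & $1.2k$ & polynomial\\
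Theorem~\ref{thm:main}(c) & shortlist & $0.558$ & $2k$ & polynomial\\ \hline
\end{tabular}
\caption{Ratios in random order, for fixed $\epsilon$. Additive $\epsilon$ and $o(1)$ terms are omitted.}
\label{tab:compare}
\end{table}

The same algorithm applies to streams.

\begin{corollary}\label{cor:stream}
Each ratio in Theorem~\ref{thm:main} is achieved in one pass over a random order stream by an algorithm that stores only its shortlist and the arriving item.
\end{corollary}

For comparison, we record that a construction of~\cite{ABHKM} also limits algorithms with shortlists.

\begin{prop}\label{prop:upper}
Fix positive integers $k$ and $\eta$. No online algorithm with a shortlist of size $\eta$ has competitive ratio above $1-(1-1/k)^{\min\{\eta,k\}}$, even with unlimited computation.
\end{prop}

Thus, for large $k$, ratio $\rho$ requires about $k\ln\frac1{1-\rho}$ shortlisted items. The sizes in part (a) are within a factor $c/(1-e^{-c})<1.6$ of this bound, and those in (b) and (c) are within a factor $2.5$. We do not reach the ratio $1-1/e$, and we do not determine the best ratio for a given size. Our running time is also a larger polynomial than the $O_\epsilon(nk)$ of~\cite{Sha}.

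\subsection{Related Work}
Submodular secretary problems originate with Bateni et al.~\cite{BHZ} and Gupta et al.~\cite{GRST}. For additive objectives, Singla~\cite{Singla} proved the matroid secretary conjecture and Huang~\cite{Huang} obtained the optimal ratio $1/e$. Abdi et al.~\cite{ABHKM} obtain $1/e$ for monotone submodular objectives on every matroid, and $1-1/e-o(1)$ under a cardinality constraint, both without a shortlist.

Several of our ingredients come from earlier work. Valuing an independent set through a random subset of growing density, and improving it by single swaps, is the method of Ganz Rozenman, Kulik, Schwartz and Singh~\cite{GKSS}. It was brought to random order streams in~\cite[Proposition 1.5]{BFLS}, where the constant $1-e^{-(1-1/e)}$ already appears. From~\cite{ABHKM} we use a price that is exponential in the number of acceptances, and the comparison with an execution from which one item is deleted. That paper also tracks how long an item has been acceptable, and uses telescoping marginals of the optimum. Giving stored items further chances goes back to~\cite{ASS}. Part (a) of Theorem~\ref{thm:main} comes from combining these ideas.

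Parts (b) and (c) need more. A shortlist of size $ck$ can pay for a swap process that examines every optimal item $c$ times, but the input shows each item once. To make up the difference, we attach a \emph{deposit} to each accepted item, which lets the potential count some of its future value at once. Aggarwal~\cite{Agg} also makes an exchange cover part of the gain of the item it removes. Our deposits differ in that they enter the objective itself, through the classical convolution with a modular function~\cite{Lov}. They therefore also protect an item from being made redundant by later ones. This use of convolution, and the bound on the remaining loss in Lemmas~\ref{lem:point} and~\ref{lem:unlisted}, are the new steps.

\section{Algorithm description}\label{sec:alg}
Write $\Delta_f(e|X)=f(X+e)-f(X)$ and $x_+=\max\{x,0\}$. Fix $\epsilon\in(0,\frac12]$.

The first $\mathrm{Bin}(n,\epsilon)$ arrivals form a sample $Q$, and none of them is shortlisted. For the other arrivals we draw independent uniform numbers in $[0,1]$ and assign them in increasing order as arrival times. Then each item lies in $Q$ independently with probability $\epsilon$. Given $Q$, the times $T_e$ of the items $e\notin Q$ are independent and uniform in $[0,1]$.

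\begin{definition}[schedule]
A schedule is a continuous, nondecreasing, piecewise continuously differentiable function $a:[0,1]\to(0,1]$ with $a(t)<1$ for $t<1$ and $a(1)=1$. Its rate is $r(t)=a'(t)/a(t)$, and its length is $c=\int_0^1r(t)\,dt=\ln(1/a(0))$. We put $\omega(t)=e^{a(t)-1}$.
\end{definition}

We usually omit the argument $t$. The algorithm maintains an independent set $S\subseteq A$ and a vector of deposits $b\in\mathbb R_{\ge0}^\U$ that vanishes outside $S$. With $b(Y)=\sum_{e\in Y}b_e$, define
\begin{equation}\label{eq:fb}
f_b(X)=\min_{X\subseteq Y\subseteq\U}\big\{f(Y)+b(\U\setminus Y)\big\}.
\end{equation}
Let $X$ contain each item of $S$ independently with probability $a$. The potential and the weights are
\[
\Phi=\Ex[f_b(X)],\qquad h_e(\beta)=\Ex\big[\min\{\beta,\Delta_{f_b}(e|X-e)\}\big],\qquad w(e)=h_e(\infty).
\]
The symbol $\bot$ stands for removing nothing, and $w(\bot)=b_\bot=0$. The \emph{score} of an item $e\notin S$ is
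\begin{equation}\label{eq:g}
g(e)=a\,w(e)-\min\big\{a\,w(s)+b_s:\ s\in S\cup\{\bot\},\ S+e-s\in\I\big\}.
\end{equation}

The algorithm estimates these expectations by sampling. Set
\[
L=\frac1\epsilon\ln\frac1\epsilon,\qquad \eta=(1+\epsilon)ck+5L,\qquad \zeta=\frac{\epsilon}{\eta+k},\qquad N=\Big\lceil\frac1{2\zeta^2}\ln\frac{2(k+1)n}{\zeta}\Big\rceil .
\]
A \emph{test} of $e\notin S$ draws $N$ independent copies of $X$ from a fresh random seed, and forms the empirical averages $\hat h_x$ and $\hat w(x)$ for $x\in S+e$. It returns the function $\hat h_e$, the value $\hat g$ of~\eqref{eq:g} computed with $\hat w$, and an $s$ attaining the minimum there.

Let $M=\max_{e\in Q}f(\{e\})$, with $M=0$ if $Q$ is empty. A place on the shortlist has the price
\begin{equation}\label{eq:price}
p=\epsilon^2M\,(1+\epsilon)^{|A|}\big(a(0)/a(t)\big)^{\epsilon k}.
\end{equation}
Deposits are scaled by
\begin{equation}\label{eq:Lambda}
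\Lambda(a)=\int_a^1\frac{1+x^2}{2x}\,dx=\frac12\ln\frac1a+\frac{1-a^2}4\ \ge\ \int_a^1\frac{e^{x-1}}x\,dx,
\end{equation}
where the inequality follows from $e^{-y}\le1-y+y^2/2$ with $y=1-x$. Finally, each item has its own independent Poisson clock, which rings at rate $r(t)$. A clock matters only after its item has been shortlisted.

\begin{algorithm}[ht]
\caption{\bf Submodular matroid secretary with prices and deposits}\label{alg:main}
\begin{algorithmic}[1]
\State Inputs: $n$, $k$, $\epsilon$ and a schedule $a$.
\State Read the sample $Q$ and record $M$. Initialize $A\gets\emptyset$, $S\gets\emptyset$, $b\gets0$.
\For{each arrival and each ring in $[0,1)$, in order of time}
 \If{an item $e$ arrives}
  \State Test $e$, obtaining $\hat g,\hat h_e,s$.
  \If{$\omega\hat g>p$ and $|A|+1\le\eta$}\label{li:accept}
   \State Find $G>0$ with $G=\omega\hat g-p+\omega(1-a)\,\hat h_e\big(G/\Lambda(a)\big)$.\label{li:G}
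   \State $A\gets A+e$, \ $S\gets S+e-s$, \ $b_e\gets G/\Lambda(a)$, \ $b_s\gets0$.
  \EndIf
 \ElsIf{the clock of an item $e\in A\setminus S$ rings}\Comment{a \emph{retest}}
  \State Test $e$. If $\hat g>0$, set $S\gets S+e-s$ and $b_s\gets0$, leaving $b_e=0$.
 \EndIf
\EndFor
\State \Return $A$ and $A^*:=S$.
\end{algorithmic}
\end{algorithm}

The right side of the equation in line~\ref{li:G} is concave, bounded and piecewise linear in $G$, and it is positive at $G=0$. So the solution is unique, and it can be found by sorting the $N$ sampled marginals. For a shortlisted item $e$, we write $G_e$ for this solution and $p_e$ for the price just before its acceptance. For other items, $G_e=0$.

By monotonicity of $f$, the minimum in~\eqref{eq:fb} is attained at some $Y\subseteq X\cup S$. Evaluating $f_b$ is therefore a submodular minimization over at most $k$ items, which takes polynomial time~\cite{Sch}. There are at most $n+c\eta$ tests in expectation, so the expected running time is polynomial.

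Call the sample $Q$ \emph{good} if fewer than $L$ items have $f(\{e\})>M$.

\begin{prop}\label{prop:size}
Algorithm~\ref{alg:main} always has $|A|\le\eta$. The sample is good with probability at least $1-\epsilon$. If it is good, the condition $|A|+1\le\eta$ never causes a rejection, whatever the arrival times, seeds and clocks are.
\end{prop}
\begin{proof}
The first claim is enforced by line~\ref{li:accept}. A sample that is not good misses the $\lceil L\rceil$ items of largest singleton value, which has probability at most $(1-\epsilon)^L\le\epsilon$.

Now let $Q$ be good, and run the algorithm without the size condition. If an item with $f(\{e\})\le M$ is accepted, then $p<\omega\hat g\le f(\{e\})\le M$, by Lemma~\ref{lem:fb}(iii) below. Hence $(1+\epsilon)^{|A|}<\epsilon^{-2}e^{\epsilon ck}$ just before the acceptance. Since $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$, this gives $|A|<(1+\epsilon)(ck+2L)$. Fewer than $L$ items of larger singleton value exist, so the final size is below $(1+\epsilon)(ck+2L)+1+L\le\eta$.
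\end{proof}

\section{Preliminaries}
We use three known facts.

\begin{lemma}[\cite{FMV}]\label{lem:sample}
If $Y$ contains each item of $S^*$ independently with probability $q$, then $\Ex[f(Y)]\ge qf(S^*)$.
\end{lemma}

\begin{lemma}[Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}]\label{lem:dkw}
If $\hat F$ is the empirical distribution function of $N$ independent samples with distribution function $F$, then $\Pr(\sup_x|\hat F(x)-F(x)|>\zeta)\le2e^{-2N\zeta^2}$.
\end{lemma}

\begin{lemma}[Brualdi~\cite{Bru}]\label{lem:exchange}
For $S,O\in\I$ there is a map $\pi:O\setminus S\to(S\setminus O)\cup\{\bot\}$ such that $S+o-\pi(o)\in\I$ for every $o$, and no item of $S$ is used twice.
\end{lemma}

Brualdi's theorem is the case of two bases. For the form above, extend $S$ and $O$ to bases, take the exchange bijection that fixes their common items, and replace each image outside $S$ by $\bot$.

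\subsection{Some useful properties of deposits}

\begin{lemma}\label{lem:fb}
For every $b\ge0$ the following hold.
\begin{enumerate}
\item[(i)] $f_b$ is monotone and submodular. Also $f_b(X)\ge f(X)$, with equality if $b$ vanishes outside $X$.
\item[(ii)] If $b'$ is obtained by increasing $b_e$ by $\beta\ge0$, then $f_{b'}(X)=f_b(X)+\min\{\beta,\Delta_{f_b}(e|X)\}$.
\item[(iii)] Increasing $b$ does not increase any marginal of $f_b$. In particular, $0\le\Delta_{f_b}(e|X)\le\Delta_f(e|X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Monotonicity is immediate. Let $Y_1,Y_2$ attain the minimum in~\eqref{eq:fb} for $X_1,X_2$. Then $Y_1\cup Y_2$ and $Y_1\cap Y_2$ are admissible for $X_1\cup X_2$ and $X_1\cap X_2$. The minimized expression is submodular in $Y$, so $f_b$ is submodular. Every admissible $Y$ has value at least $f(X)$, and $Y=X$ gives equality in the stated case.

(ii) The expression for $b'$ equals the one for $b$ when $e\in Y$, and exceeds it by $\beta$ otherwise. Hence $f_{b'}(X)=\min\{f_b(X+e),f_b(X)+\beta\}$.

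(iii) By (i), the term added in (ii) is nonincreasing in $X$. Increase one coordinate at a time, and note that $f_0=f$.
\end{proof}

\begin{lemma}\label{lem:swap}
We have $\partial\Phi/\partial a=\sum_{s\in S}w(s)$. Moreover, let $e\notin S$, $s\in S\cup\{\bot\}$ and $\beta\ge0$. The update $S\gets S+e-s$, $b_e\gets\beta$, $b_s\gets0$ increases $\Phi$ by at least
\[
a\,w(e)+(1-a)h_e(\beta)-a\,w(s)-b_s .
\]
\end{lemma}
\begin{proof}
The expectation $\Ex[f_b(X)]$ is affine in the sampling probability of each $s\in S$, with slope $w(s)$. This gives the derivative.

Perform the update in three steps. First add $e$ to $S$ with deposit $\beta$. By Lemma~\ref{lem:fb}(ii), the value rises by $\Delta_{f_b}(e|X)$ if $e$ is sampled, and by $\min\{\beta,\Delta_{f_b}(e|X)\}$ otherwise. So $\Phi$ rises by $aw(e)+(1-a)h_e(\beta)$. By submodularity and Lemma~\ref{lem:fb}(iii), the weight of $s$ has not increased. Next remove $s$ from $S$ while keeping its deposit, which costs at most $aw(s)$. Finally erase its deposit, which costs at most $b_s$ by Lemma~\ref{lem:fb}(ii).
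\end{proof}

The \emph{error} of a test of $e$ is $\xi=\max_{x\in S+e}\sup_{\beta\in[0,\infty]}|\hat h_x(\beta)-h_x(\beta)|$. Note that $|\hat g-g(e)|\le2a\xi$.

\begin{lemma}\label{lem:error}
In any fixed state, a test has $\xi\le\OPT$ and $\Pr(\xi>\zeta\,\OPT)\le\zeta/n$. Hence $\Ex[\xi]\le2\zeta\,\OPT$.
\end{lemma}
\begin{proof}
Each marginal $\Delta=\Delta_{f_b}(x|X-x)$ lies in $[0,\OPT]$, and $h_x(\beta)=\int_0^{\min\{\beta,\OPT\}}\Pr(\Delta>v)\,dv$. The same formula holds for $\hat h_x$ with empirical probabilities. Apply Lemma~\ref{lem:dkw} and a union bound over at most $k+1$ items $x$.
\end{proof}

\section{Analysis of the algorithm}
We first analyze an arbitrary schedule, and then choose three schedules in Section~\ref{sec:schedules}.

\begin{definition}[loss of a schedule]\label{def:loss}
Let $B(a)=a\Lambda(a)/(1-a)$. For $t\in[0,1)$ and $z\in[0,1]$, put
\[
\delta(t,z)=\max\Big\{\omega\,\big(a'(1-z)-1\big)_+,\ \ B(a)\big(\sqrt{r(1-z)}-1\big)_+^2\Big\}.
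\]
The loss of the schedule is
\[
D=\sup_{W}\int_W\delta\big(t,|W\cap[0,t]|\big)\,dt,
\]
where $W$ ranges over measurable subsets of $[0,1)$ and $|\cdot|$ is Lebesgue measure.
\end{definition}

\begin{prop}\label{prop:general}
For a schedule of length $c$ and loss $D$, Algorithm~\ref{alg:main} satisfies
\[
\Ex[f(A^*)]\ge\big(1-\exp(e^{-c}-1)-D-(5+8c)\epsilon\big)\OPT .
\]
\end{prop}

Until the last step of the proof, we condition on a good sample $Q$. By Proposition~\ref{prop:size}, we may then drop the size condition from line~\ref{li:accept}. Let $O=S^*\setminus Q$, fix an order on $O$, and let $O_{<o}$ be the set of items preceding $o$. Define
\[
u_o=\Delta_f(o|O_{<o}),\qquad \tilde\Delta_o=\Delta_{f_b}(o|X\cup O_{<o}),\qquad \tilde w(o)=\Ex_X[\tilde\Delta_o].
\]
The numbers $u_o$ do not depend on the state. Telescoping and Lemma~\ref{lem:fb} give
\begin{equation}\label{eq:tilde}
\sum_{o\in O}u_o=f(O),\qquad \sum_{o\in O}\tilde w(o)\ge f(O)-\Phi,\qquad 0\le\tilde\Delta_o\le\min\{u_o,\Delta_{f_b}(o|X-o)\}.
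\end{equation}
In particular, $\tilde w(o)\le\min\{u_o,w(o)\}$. For $o\in O\setminus S$, define the \emph{shortfall}
\[
y(o)=\min\big\{\omega a\,\tilde w(o),\ (\omega g(o)-p)_+\big\}.
\]

We follow the scaled potential $\Psi=\omega\Phi$. It starts at $0$, and by Lemma~\ref{lem:fb}(i) it ends at $f(A^*)$. The next two lemmas bound its drift and its jumps.

\begin{lemma}\label{lem:drift}
Between updates, for almost every $t$,
\[
\frac{d\Psi}{dt}\ge a'\omega f(O)-r\Big(kp+\omega\,b(S\setminus O)+\sum_{o\in O\setminus S}y(o)\Big).
\]
\end{lemma}
\begin{proof}
Take $\pi$ from Lemma~\ref{lem:exchange}. We claim that, for $o\in O\setminus S$,
\[
\omega a\,\tilde w(o)\le y(o)+p+\omega\big(a\,w(\pi(o))+b_{\pi(o)}\big).
\]
This is clear if $y(o)=\omega a\tilde w(o)$. Otherwise $y(o)\ge\omega g(o)-p$, and the claim follows from $g(o)\ge a\tilde w(o)-aw(\pi(o))-b_{\pi(o)}$. For $o\in O\cap S$ we use $\tilde w(o)\le w(o)$. Summing over $O$ and applying~\eqref{eq:tilde}, we obtain
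\[
\omega a\big(f(O)-\Phi\big)\le\omega a\sum_{s\in S}w(s)+kp+\omega\,b(S\setminus O)+\sum_{o\in O\setminus S}y(o).
\]
Multiply by $r=a'/a$. The result follows because $d\Psi/dt=a'\omega\big(\Phi+\sum_{s\in S}w(s)\big)$ by Lemma~\ref{lem:swap}.
\end{proof}

\begin{lemma}\label{lem:jumps}
Accepting an arrival $e$ increases $\Psi$ by at least $p_e+G_e-2\xi$. A retest of $e$ increases $\Psi$ by at least $\omega g(e)_+-4\xi$. In each case, $\xi$ is the error of the test.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:swap}, a swap with deposit $\beta$ increases $\Psi$ by at least $\omega\big(\hat g+(1-a)\hat h_e(\beta)\big)-2\xi$. For an arrival, line~\ref{li:G} shows that this equals $p_e+G_e-2\xi$. A retest gains at least $\omega\hat g_+-2\xi$ whether or not it swaps, and $\hat g_+\ge g(e)_+-2\xi$.
\end{proof}

We now pay for the negative terms of Lemma~\ref{lem:drift} out of the jumps. Only the deposits of items outside $O$ appear among these terms. So $G_e$ can pay for the deposit of $e$ when $e\notin O$, and for the shortfall of $e$ when $e\in O$. The algorithm need not know which case holds.

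\begin{lemma}\label{lem:pay}
The following hold, where $A$ on a right-hand side denotes the final shortlist:
\begin{align}
\int_0^1 rkp\,dt&\le\sum_{e\in A}p_e+\epsilon\,\OPT,\label{eq:pay1}\\
\int_0^1 r\omega\,b(S\setminus O)\,dt&\le\sum_{e\in A\setminus O}G_e,\label{eq:pay2}\\
\Ex\int_0^1 r\sum_{o\in(O\cap A)\setminus S}y(o)\,dt&\le\Ex\sum_{\mathrm{retests}}\omega\,g(e)_+ .\label{eq:pay3}
\end{align}
\end{lemma}
\begin{proof}
The price starts at $\epsilon^2M$, has derivative $-\epsilon krp$ between acceptances, and jumps by $\epsilon p_e$ when $e$ is accepted. Its final value is nonnegative and $M\le\OPT$, which proves~\eqref{eq:pay1}.

An item $e$ receives a deposit only on arrival, and that deposit never grows. With $a_e=a(T_e)$, its contribution to the left side of~\eqref{eq:pay2} is at most
\[
\frac{G_e}{\Lambda(a_e)}\int_{T_e}^1r\omega\,dt=\frac{G_e}{\Lambda(a_e)}\int_{a_e}^1\frac{e^{x-1}}x\,dx\le G_e,
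\]
by~\eqref{eq:Lambda}.

Given the past, each item of $A\setminus S$ is retested at rate $r$. Therefore the right side of~\eqref{eq:pay3} equals $\Ex\int_0^1r\sum_{e\in A\setminus S}\omega g(e)_+\,dt$. Now use $y(o)\le\omega g(o)_+$.
\end{proof}

It remains to pay for the shortfalls of optimal items that are not on the shortlist. The next lemma shows what the deposit contributes.

\begin{lemma}\label{lem:point}
Suppose $o\in O\setminus S$ is tested as an arrival at time $t$, with error $\xi$. Let $G$ be the solution in line~\ref{li:G} if $o$ is accepted, and let $G=0$ otherwise. Put $\bar y=(y(o)-2\xi)_+$. If $o$ is rejected, then $\bar y=0$. In all cases, for every $z\in[0,1]$,
\[
r(1-z)\,\bar y-G\le u_o\,\delta(t,z).
\]
\end{lemma}
\begin{proof}
If $o$ is rejected, then $\omega g(o)-p\le2\xi$, so $\bar y=0$. The inequality is trivial when $\bar y=0$, so assume $\bar y>0$. Then $o$ is accepted, $u_o>0$, and $y(o)\le\omega g(o)-p$.

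For $x\in[0,u_o]$ we have $\min\{\beta,x\}\ge x\min\{1,\beta/u_o\}$. By~\eqref{eq:tilde}, it follows that $h_o(\beta)\ge\tilde w(o)\min\{1,\beta/u_o\}$. Also $\omega\tilde w(o)\ge y(o)/a$. Writing $\Lambda=\Lambda(a)$, line~\ref{li:G} gives
\[
G+2\xi\ \ge\ \omega g(o)-p+\omega(1-a)h_o(G/\Lambda)\ \ge\ y(o)\Big(1+\frac{1-a}a\min\Big\{1,\frac G{\Lambda u_o}\Big\}\Big).
\]
The factor in parentheses is at least $1$, so
\[
G\ge\bar y\Big(1+\frac{1-a}a\min\Big\{1,\frac G{\Lambda u_o}\Big\}\Big).
\]

Let $R=r(1-z)$. If $G\ge\Lambda u_o$, then $G\ge\bar y/a$. Since $\bar y\le\omega au_o$, we get $R\bar y-G\le\omega(aR-1)_+u_o$, which is $u_o$ times the first term of $\delta$.

If $G<\Lambda u_o$, put $x=G/(B(a)u_o)$. Then $\bar y\le G/(1+x)$, and hence
\[
R\bar y-G\le B(a)u_o\Big(\frac{Rx}{1+x}-x\Big).
\]
The last factor is nonpositive if $R\le1$. Otherwise it equals $R+1-\frac R{1+x}-(1+x)$, which is at most $(\sqrt R-1)^2$. This gives the second term of $\delta$.
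\end{proof}

An item that has been acceptable for a long time is unlikely to be missing from the shortlist. This supplies the factor $1-z$.

\begin{lemma}\label{lem:unlisted}
For every $o\in O$,
\[
\Ex\int_0^1r\,y(o)\,\mathbf 1(o\notin A)\,dt\le\Ex[G_o]+Du_o+4c\zeta\,\OPT .
\]
\end{lemma}
\begin{proof}
Fix all the randomness except $T_o$, including the seed of the arrival test of $o$. Consider the \emph{reference run}, in which $o$ never arrives and all other items keep their times, seeds and clocks. For each $t$, apply the arrival test of $o$, with its fixed seed, to the state of the reference run just before $t$. Let $y_t,\bar y_t,\xi_t,G_t$ be the resulting quantities of Lemma~\ref{lem:point}. Let $W$ be the set of times at which $o$ would be accepted, and put $z(t)=|W\cap[0,t]|$. None of these depends on $T_o$.

The true run agrees with the reference run before $T_o$, and it accepts $o$ exactly when $T_o\in W$. So the average of $G_o$ over $T_o$ is $\int_WG_t\,dt$.

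A rejection changes neither $A$, $S$, $b$ nor the price. Thus $o$ is off the shortlist at time $t$ exactly when $T_o\notin W\cap[0,t]$, and in that event the two runs agree up to time $t$. The event has probability $1-z(t)$. So the average over $T_o$ of the integral in the statement is $\int_0^1r(1-z(t))y_t\,dt$. Since $y_t\le\bar y_t+2\xi_t$, Lemma~\ref{lem:point} gives
\[
\int_0^1r(1-z(t))y_t\,dt\le\int_W\big(G_t+u_o\delta(t,z(t))\big)\,dt+2\int_0^1r\xi_t\,dt
\le\int_WG_t\,dt+Du_o+2\int_0^1r\xi_t\,dt .
\]

Finally, average over the fixed randomness. The seed of $o$ is independent of the reference run, so Lemma~\ref{lem:error} gives $\Ex[\xi_t]\le2\zeta\,\OPT$ for each $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
There are at most $n$ arrival tests, and at most $\eta$ of them accept. By Lemma~\ref{lem:error}, the accepting tests have expected total error at most $(\eta\zeta+n\cdot\zeta/n)\OPT\le\epsilon\,\OPT$. There are at most $c\eta$ retests in expectation, each with a fresh seed, so their expected total error is at most $2c\eta\zeta\,\OPT$. By Lemma~\ref{lem:jumps}, the expected sum of the jumps of $\Psi$ is therefore at least
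\[
\Ex\Big[\sum_{e\in A}(p_e+G_e)+\sum_{\mathrm{retests}}\omega g(e)_+\Big]-(2\epsilon+8c\eta\zeta)\OPT .
\]
Add the integral of the drift from Lemma~\ref{lem:drift}, and bound its negative terms by Lemmas~\ref{lem:pay} and~\ref{lem:unlisted}. We have $\int_0^1a'\omega\,dt=1-\exp(e^{-c}-1)$ and $\sum_ou_o=f(O)$. So for every good $Q$,
\[
\Ex[f(A^*)\mid Q]\ge\big(1-\exp(e^{-c}-1)-D\big)f(O)-(3\epsilon+8c\eta\zeta+4ck\zeta)\OPT .
\]
The last coefficient is at most $(3+8c)\epsilon$, because $\zeta(\eta+k)=\epsilon$.

We may assume that the coefficient of $f(O)$ is positive, since otherwise there is nothing to prove. By Lemma~\ref{lem:sample} and Proposition~\ref{prop:size}, $\Ex[f(O)\mathbf 1(Q\text{ is good})]\ge(1-2\epsilon)\OPT$. Averaging over $Q$, and using $f(A^*)\ge0$ when $Q$ is not good, completes the proof.
\end{proof}

\subsection{Shortlists of size $k$, $1.2k$ and $2k$}\label{sec:schedules}
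We need two monotonicity facts. First,
\[
B(a)=\frac{a\ln(1/a)}{2(1-a)}+\frac{a(1+a)}4
\]
is increasing on $(0,1)$, as both terms are, and it tends to $1$ as $a\to1$. Second, $B(a)/a$ is decreasing, since it is the average over $[a,1]$ of the decreasing function $(1+x^2)/(2x)$.

For $r>1$, put
\[
q_r(z)=\big(\sqrt{r(1-z)}-1\big)_+^2,\qquad I(r)=\int_0^1q_r(z)\,dz=\frac{(\sqrt r-1)^3(3\sqrt r+1)}{6r}.
\]

\begin{lemma}\label{lem:phases}
Split $[0,1)$ into consecutive intervals, called phases $1,\dots,m$. Suppose that $\delta(t,z)\le\delta_j(z)$ during phase $j$, where $0<\int_0^1\delta_j\le\bar D$. Suppose also that each $\delta_{j+1}$ is the product of $\delta_j$ and a nonincreasing function. Then $D\le\bar D$.
\end{lemma}
\begin{proof}
Let $H_j(z)=\int_0^z\delta_j\big/\int_0^1\delta_j$. The function $H_{j+1}'-H_j'$ has integral zero and changes sign at most once, from positive to negative. Hence $H_j\le H_{j+1}$.

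Given $W$, let $z_j$ be its measure within the first $j$ phases. Substituting $z=|W\cap[0,t]|$ in each phase, we get
\[
\int_W\delta\big(t,|W\cap[0,t]|\big)\,dt\le\bar D\sum_{j=1}^m\big(H_j(z_j)-H_j(z_{j-1})\big)\le\bar D\,H_m(z_m)\le\bar D.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:schedules}
For each pair $(c,\rho)$ in Theorem~\ref{thm:main}, there is a schedule of some length $c_0\le c$ whose loss satisfies $1-\exp(e^{-c_0}-1)-D\ge\rho$.
\end{lemma}
\begin{proof}
(a) Take $a(t)=e^{c(t-1)}$. Then $a'\le r=c\le1$, so $D=0$.

(b) Let $r_0=e^{0.2}$. Take $a(t)=e^{r_0t-1}/r_0$ for $t\le1/r_0$, and $a(t)=t$ afterwards. The length is $1.2$. Since $a'\le1$, $r\le r_0$ and $B\le1$, we have $\delta(t,z)\le q_{r_0}(z)$. Lemma~\ref{lem:phases} with one phase gives $D\le I(r_0)<0.0007$, while $1-\exp(e^{-1.2}-1)>0.5028$.

(c) Start from $a(0)=0.136$, so that $c_0<2$. In phases $j=1,\dots,6$, let $a$ grow at the constant rate $r_j$ until it reaches $a_j$. In the following table, the last three columns are upper bounds.
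\[
\begin{array}{cccccc}
j&r_j&a_j&\text{duration}&B(a_j)&I(r_j)\\ \hline
1&2.6&0.175&0.0970&0.2363&0.08597\\
2&2.5&0.210&0.0730&0.2710&0.07516\\
3&2.4&0.255&0.0810&0.3139&0.06497\\
4&2.3&0.313&0.0892&0.3674&0.05544\\
5&2.2&0.390&0.1000&0.4366&0.04660\\
6&2.1&0.475&0.0939&0.5120&0.03846
\end{array}
\]
In phase $7$, let $a'=\min\{2a,1.15\}$ until $a=1$. This takes time $\frac12\ln\frac{0.575}{0.475}+\frac{0.425}{1.15}<0.4652$. The seven durations sum to less than $1$. We spend the spare time at the start of phase $1$, holding $a$ constant, where $\delta=0$.

In phases $j\le6$ we have $a'\le r_ja_j\le1$, so we may take $\delta_j=B(a_j)q_{r_j}$. By the table, $\int_0^1\delta_j<0.0204$.

For phase $7$, take
\[
\delta_7(z)=\max\big\{0.15-1.15z,\ 0.601\,q_2(z)\big\}.
\]
This dominates the first term of $\delta$, since $\omega\le1$ and $a'\le1.15$. For $a\le0.575$, the second term of $\delta$ is $B(a)q_2(z)$, and $B(a)\le B(0.575)<0.601$. For $a\ge0.575$, it equals $\frac{B(a)}a\big(\sqrt{1.15(1-z)}-\sqrt a\big)_+^2$, which is nonincreasing in $a$. So $\delta\le\delta_7$ throughout phase $7$.

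The function $q_2$ is convex, with $q_2(0)=3-2\sqrt2$ and $q_2'(0)=\sqrt2-2$. Thus $0.601\,q_2(z)\ge0.103-0.353z$, and
\[
\int_0^1\delta_7\le0.601\,I(2)+\int_0^1(0.047-0.797z)_+\,dz<0.0187+0.0014<0.0204 .
\]

It remains to check the ratio condition of Lemma~\ref{lem:phases}. Let $1<r'<r$. On the range $\sqrt r\,x>1$, the fraction $(\sqrt{r'}x-1)/(\sqrt r\,x-1)$ increases with $x$. Taking $x=\sqrt{1-z}$ shows that $q_{r'}$ is $q_r$ times a nonnegative nonincreasing function of $z$. This covers phases $1$ to $6$, and also the step from $q_{2.1}$ to $q_2$.

Both $\delta_7$ and $q_2$ vanish for $z\ge1/2$. For $z<1/2$, put $x=\sqrt{2(1-z)}\in(1,\sqrt2]$. Then
\[
\frac{\delta_7(z)}{q_2(z)}=\max\Big\{\frac{0.575x^2-1}{(x-1)^2},\ 0.601\Big\}.
\]
The derivative of the fraction has the sign of $1-0.575x$, which is positive. So this ratio is also nonincreasing in $z$.

Lemma~\ref{lem:phases} now gives $D\le0.0204$. Since $1-e^{0.136-1}>0.5785$, the claim follows.
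\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the schedule $a$ of Lemma~\ref{lem:schedules}, of length $c_0\le c\le2$. For $0<c_1\le c_0$, the schedule $\max\{a,e^{-c_1}\}$ has length $c_1$. Its loss is no larger, because $\delta(t,\cdot)$ is either unchanged or zero. The function $c\mapsto1-\exp(e^{-c}-1)$ is $1$-Lipschitz on $[0,\infty)$. By Propositions~\ref{prop:size} and~\ref{prop:general}, we therefore obtain ratio at least
\[
\rho-(c_0-c_1)-21\epsilon
\]
with a shortlist of size $(1+\epsilon)c_1k+5L$. The choice $c_1=c_0/(1+\epsilon)$ proves the second guarantee.

For the first guarantee, let $\epsilon=\sqrt{\ln k/k}$. If $\epsilon>1/2$ or $c_0\le5\epsilon$, then $\rho\le5\epsilon$ and the empty shortlist suffices. Otherwise $L\le(\ln k)/\epsilon=\epsilon k$. Taking $c_1=(c_0-5\epsilon)/(1+\epsilon)$ gives a shortlist of size at most $ck$ and ratio $\rho-O(\epsilon)$. The running time was bounded in Section~\ref{sec:alg}.
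\end{proof}

\section{An upper bound}
We use the sparse groups behind~\cite[Theorem 1.3]{ABHKM}, a construction that its authors adapt from Udwani and Wajc. We only check that a shortlist does not help against it.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $\gamma>0$, let $m$ be large, and take the uniform matroid of rank $k$ on $n=\lfloor\gamma m\rfloor$ items. Each item independently receives a uniform type $(j,i)\in[m]\times[k]$, and we call $j$ its group. An item of type $(j,i)$ covers $\{x\in[k]^m:x_j=i\}$. Let $f(Y)$ be the fraction of $[k]^m$ covered by $Y$. Then $\ell$ items from distinct groups have value $1-(1-1/k)^\ell$, while the $k$ types of one group have value $1$.

Even if types are revealed on arrival, the types of later items are independent of the past. So, given that an item is shortlisted, a later item falls in its group with probability at most $n/m\le\gamma$. With probability at least $1-\gamma\eta$, all shortlisted items therefore lie in distinct groups. Averaged over instances,
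\[
\Ex[\ALG]\le1-(1-1/k)^{\min\{\eta,k\}}+\gamma\eta .
\]

Call a group complete if it has exactly one item of each of its types. As $m\to\infty$, a given group is complete with probability tending to $\mu=(\gamma/k)^ke^{-\gamma}>0$. Two given groups are both complete with probability tending to $\mu^2$. By Chebyshev's inequality, some group is complete with probability tending to $1$, so $\Ex[\OPT]\to1$. Let $m\to\infty$ and then $\gamma\to0$.
\end{proof}

\section{Streaming}
As in~\cite{Sha}, we measure a streaming algorithm by the number of items in its buffer.

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
An item of the sample is used only to update $M$, and is then discarded. Every later oracle query concerns a subset of $S+e$, where $S\subseteq A$ and $e$ is either the arriving item or an item of $A$. The sorted arrival times can be generated one at a time, and clocks are needed only for items of $A$. So Algorithm~\ref{alg:main} holds at most $|A|+1$ items. In addition it uses a workspace of $\mathrm{poly}(k,1/\epsilon)\log n$ numbers for the tests.
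\end{proof}

\end{document}
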